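\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{The Best Clock for Monte-Carlo Value Estimation:\\ Sampling at the Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a continuous-time policy is evaluated from $B$ recorded states, finer sampling leaves fewer trajectories. For linear quadratic systems, \citet{zhang23} showed that the best step-size gives a mean-squared error of order $B^{-2/3}$. We ask for the best \emph{clock}: the recording times are still fixed in advance and shared by all trajectories, but need not be equally spaced. Over systems of dimension $n\ge2$ with bounded transient growth and arbitrary speed, the minimax error of Monte-Carlo evaluation is of order
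\[
\min\{\,n^{1/4}B^{-3/4},\ B^{-2/3}\,\},
\]
with no logarithmic factors. It is attained by recording at the times $T(k/N)^2$, and no other times or weights do better. Equally spaced times cannot beat $B^{-2/3}$, even in the plane. Drawing the shared clock at random removes the dependence on $n$ and gains nothing more. The critical dimension is not an artefact of Monte-Carlo averaging: some fixed clock and some estimator based on the observed costs achieve $o(B^{-2/3})$ if and only if $n=o(B^{1/3})$. The improved rate extends to discounted problems and to a broad class of non-linear systems.
\end{abstract}

\section{Introduction}

The value of a policy in a continuous-time system is an integral over time, whereas data consist of finitely many snapshots. If $M$ trajectories are each recorded $N$ times, a budget $MN\le B$ sets quadrature error against sampling noise. \citet{zhang23} computed both errors for the linear quadratic regulator (LQR). On a finite horizon their Riemann sum has mean-squared error (MSE) of order $N^{-2}+N/B$, which is at best $B^{-2/3}$.

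Their analysis tunes the spacing of a uniform grid, and they name non-uniform discretization as a direction for further work. We keep their protocol, in which one schedule is chosen beforehand and used for every trajectory, and optimize the whole schedule. \emph{Which recording times are best for a system whose speed is unknown?} The unknown speed is what gives the question content. For one fixed system the mean cost is analytic in time, so high-order quadrature succeeds once the grid resolves the fastest mode. A schedule chosen in advance must also cope with modes that it does not resolve.

Classical quadrature theory suggests that nothing can be gained. Without a bound on the speed, the only uniform smoothness of the mean cost is a Lipschitz bound, and for Lipschitz functions equal spacing has the optimal order. We show that this reasoning is misleading until the state dimension reaches $N$. A clock whose gaps grow linearly cannot stay in phase with any oscillation, and its bias is $O(\sqrt n\,N^{-3/2})$ on $n$-dimensional systems. Conversely, for any clock with $N\ge n$ times, a suitable coupling of oscillators in dimension $n$ produces a bias of that size.

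These two facts give our main result, the minimax rate of Monte-Carlo evaluation jointly in $n$ and $B$. We also determine the rate for random shared clocks, and the dimension at which $B^{-2/3}$ becomes unavoidable for every estimator that sees the costs. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Shared clock & Estimator & Minimax MSE, up to constants\\
\midrule
uniform & Monte-Carlo & $B^{-2/3}$\\
best fixed & Monte-Carlo & $\min\{n^{1/4}B^{-3/4},\,B^{-2/3}\}$\\
best random & Monte-Carlo & $B^{-3/4}$\\
best fixed & any function of the costs & $B^{-2/3}$ if and only if $n\gtrsim B^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Finite-horizon rates for $n\ge2$. Monte-Carlo estimators may use arbitrary real weights.}
\label{tab}
\end{table}

\subsection{Related Work}

The closest work is \citet{zhang23}, whose model and budget we adopt. \citet{deasis24} compare Riemann sums for the discounted return, and \citet{ayoub24} use the trapezoidal rule and study where to discretize. Measurement schedules also appear in exploration \citep{treven23,zhao25}. Recent analyses combine discretization and sampling errors in control problems \citep{yao26,javeed26}. We know of no earlier result on the best shared schedule, or on how its error depends on the dimension.

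In statistics, \citet{cai11} distinguish designs that are common to all curves from designs drawn independently for each curve. The distinction matters here too. One independent uniform time per trajectory gives an unbiased estimate with MSE $O(1/B)$, so the trade-off is a property of shared clocks. \citet{benhenni92} optimize sampling times for the integral of a single path with a given covariance. For Lipschitz integrands, the optimal quadrature error is $N^{-1}$ with deterministic nodes and $N^{-3/2}$ with random nodes, by results of Bakhvalov \citep[see][]{novak88}. Our bias interpolates between these two rates as the dimension varies.

Aliasing in regularly sampled linear systems is classical \citep{hansen83}, as is irregular sampling as a remedy \citep{shapiro60}. Exponential sums are a known way to obtain deterministic $N^{-1/2}$ errors for absolutely convergent Fourier series \citep{dick14}. To pass from pure frequencies to non-normal matrices, we use the factorization behind the theorem of \citet{peller82} on power-bounded operators \citep[see also][]{haase11}. Our lower bound combines Grothendieck's theorem \citep{pisier12} with a version of the cut-norm sampling estimate of \citet{rudelson07}. The non-linear estimator in Section~\ref{sec:general} follows the approach of Fourier-sparse interpolation \citep{chen16}.

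\section{Policy Evaluation on a Shared Clock}

After a linear feedback policy is absorbed into the matrices, the state $X(t)\in\R^n$ and its value are given by
\[
\mathrm dX(t)=AX(t)\dd t+\mathrm dW(t),\quad X(0)=0,\qquad
V=\E\int_0^\tau\gamma^tX(t)^\top QX(t)\dd t ,
\]
where $W$ is a standard Wiener process. The \emph{finite-horizon setting} has $\tau=\gamma=1$. A noise level $\sigma$ and a horizon $T$ would multiply all worst-case MSEs by $\sigma^4T^4$. The \emph{infinite-horizon setting} has $\tau=\infty$ and $0<\gamma<1$.

Fix $\kappa>1$. We consider the systems
\[
\cS_n=\Big\{(A,Q):\ \sup_{t\ge0}\|e^{At}\|\le\kappa,\quad Q\succeq0,\quad \tr Q\le1\Big\},
\]
where $\|\cdot\|$ is the operator norm. There is no bound on $\|A\|$, and $A$ need not be diagonalizable. Padding with zeros embeds $\cS_n$ in $\cS_{n+1}$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\kappa$ and $\gamma$.

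By the It\^o isometry, the mean cost is
\begin{equation}\label{eq:mg}
m(t):=\E[X(t)^\top QX(t)]=\int_0^tg(s)\dd s,\qquad
g(s):=\tr\big(Qe^{As}e^{A^\top s}\big)\in[0,\kappa^2\tr Q].
\end{equation}

\paragraph{Monte-Carlo Designs}
A \emph{clock} is a set of finite times $0<t_1<\dots<t_N\le\tau$. A \emph{design} consists of a clock, weights $w_1,\dots,w_N\in\R$, and a number $M$ of independent trajectories with $MN\le B$. Its estimator is
\[
\hat V=\frac1M\sum_{i=1}^M\sum_{k=1}^Nw_k\,X_i(t_k)^\top QX_i(t_k).
\]
This covers Riemann sums, Gaussian quadrature and Richardson extrapolation. With $\MSE=\E(\hat V-V)^2$, we study
\[
R_n(B)=\inf_{\text{designs}}\ \sup_{\cS_n}\ \MSE .
\]
By continuity, requiring $A$ to be strictly stable and $Q$ to be positive definite does not change $R_n(B)$. By \eqref{eq:mg} and Fubini's theorem, the bias is a linear functional of $g$:
\begin{equation}\label{eq:bias}
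\E\hat V-V=\cE(g),\qquad \cE(f):=\int_0^\tau K(t)f(t)\dd t,\qquad
K(t):=\sum_{k:\,t_k>t}w_k-\int_t^\tau\gamma^s\dd s .
\end{equation}

\section{Characterizing the Minimax Mean-Squared Error}

The best achievable bias turns out to have the order
\[
b_n(N):=\min\big\{\sqrt n\,N^{-3/2},\ N^{-1}\big\}.
\]

\subsection{Finite-Horizon Setting}

The \emph{quadratic clock} and its trapezoidal weights are
\begin{equation}\label{eq:clock}
t_k=\frac{k^2}{N^2},\qquad w_k=\frac{2k}{N^2}\quad(k<N),\qquad w_N=\frac{2N-1}{2N^2}.
\end{equation}

\begin{theorem}[Quadratic clock]\label{thm:upper}
There is an absolute constant $C$ such that, for all $(A,Q)\in\cS_n$, the design \eqref{eq:clock} satisfies
\[
|\E\hat V-V|\le\min\left\{\frac{C\kappa^4\sqrt n\,\|Q\|_F}{N^{3/2}},\ \frac{\kappa^2}{N},\ \frac{2\kappa^2\|A\|}{N^2}\right\},
\qquad \Var(\hat V)\le\frac{2\kappa^4\|Q\|_F^2}{M}.
\]
In particular, $\MSE\lesssim b_n(N)^2+1/M$.
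\end{theorem}

The first bias bound is the new one. The other two show that the usual guarantees of the trapezoidal rule are retained. For intuition, take an oscillation of $g$ at a frequency of order $N$. It has amplitude $1/N$ in $m$. A uniform clock can meet it at the same phase on all $N$ ticks. The quadratic clock stays in phase for about $\sqrt N$ ticks, and the remaining contributions cancel. The proof is in Appendix~\ref{app:upper}.

The next theorem shows that both the exponent $3/2$ and the factor $\sqrt n$ are necessary.

\begin{theorem}[Every clock]\label{thm:lower}
Let $n\ge2$. In both settings, every design satisfies
\[
\sup_{\cS_n}|\E\hat V-V|\gtrsim b_n(N),\qquad \sup_{\cS_n}\MSE\gtrsim b_n(N)^2+\frac1M .
\]
For the uniform clock $t_k=k/N$ in the finite-horizon setting, $b_n(N)$ can be replaced by $1/N$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its hard systems have rank-one costs. After rotation and rescaling, the bounds therefore hold even when $Q=e_1e_1^\top$ is known. Balancing the two terms answers our question.

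\begin{corollary}[Optimal clock]\label{cor:main}
In the finite-horizon setting, for all $n\ge2$ and $B\ge1$,
\[
R_n(B)\asymp\min\{n^{1/4}B^{-3/4},\ B^{-2/3}\}.
\]
The rate is attained by \eqref{eq:clock} with $N=\lfloor\min\{(nB)^{1/4},B^{1/3}\}\rfloor$ and $M=\lfloor B/N\rfloor$. The best rate on uniform clocks is $B^{-2/3}$ for every $n\ge2$.
\end{corollary}

Indeed, $1/M\ge N/B$ for every design, and $M=\lfloor B/N\rfloor$ gives $1/M\le 2N/B$. It remains to minimize $nN^{-3}+N/B$ and $N^{-2}+N/B$ over $N$. On uniform clocks the Riemann sum attains the second expression, because $m$ is $\kappa^2$-Lipschitz.

\paragraph{Random Clocks}
A \emph{random design} has fixed $N$ and $M$. Its times and weights are drawn once, independently of the system and its noise, and are then used for all trajectories. The MSE includes this randomness.

\begin{theorem}[Random shared clock]\label{thm:random}
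In the finite-horizon setting, the minimax MSE of random designs over $\cS_n$ is $\asymp B^{-3/4}$, uniformly in $n\ge2$.
\end{theorem}

The upper bound is ordinary stratified sampling; see Appendix~\ref{app:random}. In bounded dimension, the quadratic clock is thus as good as any random clock, up to a constant. In general the price of a deterministic clock is a factor of order $\min\{n^{1/4},B^{1/12}\}$.

\subsection{Infinite-Horizon Setting}

With discounting, a design must also decide when to stop. We place a quadratic clock on each unit interval and let the number of ticks decrease geometrically. The growing horizon then costs only a constant factor.

\begin{theorem}[Infinite-horizon, discounted rate]\label{thm:infinite}
In the infinite-horizon setting, for all $n\ge2$ and $B\ge1$, we have $R_n(B)\asymp\min\{n^{1/4}B^{-3/4},B^{-2/3}\}$.
\end{theorem}

The proof is in Appendix~\ref{app:infinite}. For a fixed system, \citet{zhang23} obtain the faster rate $(\log B/B)^{4/5}$ in this setting. Theorem~\ref{thm:infinite} shows that no design achieves that rate uniformly over $\cS_2$.

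\subsection{Arbitrary Estimators}\label{sec:general}

We return to the finite horizon. Define $R^*_n(B)$ in the same way as $R_n(B)$, but allow any measurable function of the recorded costs $X_i(t_k)^\top QX_i(t_k)$ as the estimator.

\begin{theorem}[Critical dimension]\label{thm:general}
For $n,B\ge2$,
\[
\min\Big\{\frac nB,\ B^{-2/3}\Big\}\ \lesssim\ R_n^*(B)\ \lesssim\ \min\Big\{\frac{n^4\log^4B}{B},\ R_n(B)\Big\}.
\]
Hence, as $B\to\infty$ with $n=n(B)$, we have $R^*_n(B)=o(B^{-2/3})$ if and only if $n=o(B^{1/3})$.

Moreover, fix any clock and any $M\le B/N$. For all sufficiently large $n$, every estimator that sees $Q$ and the full states $X_i(t_k)$ has worst-case MSE $\gtrsim B^{-2/3}$ over $\cS_n$.
\end{theorem}

The lower bound comes from an exact form of aliasing that needs no regularity of the clock. For \emph{any} $N$ times, we construct two systems of dimension $2N+2$ whose recorded costs have the same joint law and whose values differ by $\gtrsim1/N$. At the other extreme, the theorem shows that fitting a model improves on averaging when $n$ is very small. That estimator uses a non-explicit clock, and we do not claim that it can be computed efficiently. The proofs are in Appendix~\ref{app:general}.

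\section{Beyond Linear Systems}

\subsection{Markov Processes and Flows}

The proof of Theorem~\ref{thm:upper} uses linearity only to write $g(s+s')$ as an inner product. Any Markov semigroup with an invariant law has such a factorization.

\begin{corollary}[Non-linear systems]\label{cor:nonlinear}
Let $X$ be a Markov process with invariant probability $\pi$, whose semigroup is strongly continuous on $L^2(\pi)$ with generator $\mathcal L$. Suppose that $X(0)$ has density $p_0\in L^2(\pi)$ with respect to $\pi$. Let the cost $r$ lie in the domain of $\mathcal L$, with $|r|\le1$. Estimate $\int_0^1\E\, r(X(t))\dd t$ by the trapezoidal rule at the times $k^2/N^2$, $0\le k\le N$, averaged over $M$ trajectories. Then, for an absolute constant $C$,
\[
\MSE\le \frac{C\,\|p_0\|_{L^2(\pi)}^2\,\|\mathcal Lr\|_{L^2(\pi)}^2}{N^3}+\frac1M .
\]
\end{corollary}

This again gives the rate $B^{-3/4}$, with $\|p_0\|^2_{L^2(\pi)}$ in the role of the dimension. No mixing or ellipticity is needed, so measure-preserving flows with a random initial state are covered.

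Equal spacing fails under the same hypotheses. Let $X$ rotate on the circle at speed $\omega=2\pi N$, and take $p_0(x)=1+\cos x$ and $r(x)=\omega^{-1}\cos x$. The value is zero, but the mean cost equals $1/(4\pi N)$ at every time $k/N$.

\subsection{Guidelines for Choosing the Clock}

In a simulator with base step $T/N^2$, the quadratic clock stores steps $1,4,9,\dots,N^2$. For linear systems, the choice of $N$ in Corollary~\ref{cor:main} requires only the dimension and the budget. The factor $\sqrt n$ in the bias matters only for costs that concentrate on few directions. For $Q=I/n$ we have $\sqrt n\|Q\|_F=1$, and the bias is $O(N^{-3/2})$ in every dimension.

\section{Conclusions}

For Monte-Carlo evaluation on a fixed shared clock, sampling at the squares is minimax optimal up to constants. It improves on the $B^{-2/3}$ trade-off exactly when $n=o(B^{1/3})$. From that dimension on, no fixed clock and no processing of the costs can improve the rate.

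These are worst-case statements, and we have not optimized constants or run experiments. Two questions remain. First, below the critical dimension the bounds on $R_n^*(B)$ do not match. Second, the assumption $\kappa>1$ is needed for our lower bounds. When $\kappa=1$ the function $g$ is monotone, and the trapezoidal rule already has bias $O(N^{-2})$. We have not determined the best clock for that smaller class.

\appendix

\section{Calculations for the Quadratic Clock}\label{app:upper}

\subsection{The Error Kernel}

Put $t_k=k^2/N^2$ for $0\le k\le N$, and let $K_N(t)=t-(t_{k-1}+t_k)/2$ on $(t_{k-1},t_k)$. Integration by parts on each cell shows that the trapezoidal rule applied to $f\in C^1[0,1]$ has error $\int_0^1K_Nf'$. The kernel has mean zero on each cell and satisfies $|K_N|\le1/N$. Hence
\begin{equation}\label{eq:easy}
\Big|\int_0^1K_Nf\Big|\le\min\big\{\|f\|_\infty/N,\ \mathrm{Lip}(f)/N^2\big\}.
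\end{equation}
We first bound the Fourier transform of a dyadic block of the kernel, after rescaling time by $N^2$. All constants in this subsection are absolute.

\begin{lemma}\label{lem:fourier}
Let $1\le L<L'\le2L$ be integers. Set $k(t)=t-(j^2-j+\frac12)$ on $((j-1)^2,j^2)$ for $L<j\le L'$, and $k=0$ elsewhere. Then $\hat k(\omega)=\int k(t)e^{i\omega t}\dd t$ satisfies $\sup_{\omega\in\R}|\hat k(\omega)|\lesssim L^{5/2}$.
\end{lemma}

\begin{proof}
Since $k$ is real and has mean zero, we may assume $\omega>0$. Van der Corput's second-derivative test \citep[Theorem~2.2]{graham91} gives
\begin{equation}\label{eq:vdc}
\Big|\sum_{j\in I}e^{i(\omega j^2+\alpha j)}\Big|\lesssim L\omega^{1/2}+\omega^{-1/2}
\end{equation}
for all real $\alpha$ and all integer intervals $I\subseteq[L,2L]$.

\emph{Case $\omega\le1/L$.} Integrating over each cell,
\[
\hat k(\omega)=2i\sum_{L<j\le L'}e^{i\omega(j^2-j+1/2)}\int_0^{j-1/2}s\sin(\omega s)\dd s .
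\]
Here $\omega s\le2<\pi$. The integrals are therefore nonnegative, increasing in $j$, and $\lesssim\omega L^3$. Abel summation and \eqref{eq:vdc} give
\[
|\hat k(\omega)|\lesssim L^4\omega^{3/2}+L^3\omega^{1/2}\le2L^{5/2}.
\]

\emph{Case $\omega>1/L$.} On its support, $k$ has slope one between the squares. It jumps by $-2j$ at $j^2$ for $L<j<L'$, and by at most $2L$ in absolute value at each endpoint. Integration by parts, Abel summation and \eqref{eq:vdc} give
\[
\omega|\hat k(\omega)|\le\frac2\omega+4L+\Big|\sum_{L<j<L'}2je^{i\omega j^2}\Big|
\lesssim L+L^2\omega^{1/2}+L\omega^{-1/2}.
\]
Divide by $\omega$ and use $1/\omega<L$.
\end{proof}

\begin{lemma}\label{lem:hilbert}
Let $x,y$ be continuous maps from $[0,1]$ to a Hilbert space, with $\|x(s)\|\le\alpha$ and $\|y(s)\|\le\alpha'$. Suppose that $f(s+s')=\langle x(s),y(s')\rangle$ whenever $s,s'\ge0$ and $s+s'\le1$. Then
\[
\Big|\int_0^1K_Nf\Big|\lesssim\alpha\alpha'N^{-3/2}.
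\]
\end{lemma}

\begin{proof}
Since $|f|\le\alpha\alpha'$, the first cell contributes at most $\alpha\alpha'N^{-4}$. For each power of two $L<N$, put $L'=\min\{2L,N\}$, $a=t_L$ and $b=t_{L'}\le4a$. Let $K^L=K_N\mathbf 1_{[a,b]}$. Then $K^L(t)=N^{-2}k(N^2t)$ with $k$ as in Lemma~\ref{lem:fourier}, so
\[
\|\widehat{K^L}\|_\infty\lesssim N^{-4}L^{5/2}.
\]
For each $s\in[0,a]$, the interval $[s,s+b]$ contains the support of $K^L$. Averaging over $s$ gives
\[
\int K^Lf=\frac1a\int_0^a\!\int_0^bK^L(s+s')\,\langle x(s),y(s')\rangle\dd s'\dd s .
\]
By Plancherel's theorem, the integral operator with kernel $K^L(s+s')$ has norm at most $\|\widehat{K^L}\|_\infty$ on Hilbert-valued $L^2$. Thus
\[
\Big|\int K^Lf\Big|\le\frac1a\,\|\widehat{K^L}\|_\infty\,(\alpha\sqrt a)(\alpha'\sqrt b)\lesssim\alpha\alpha'N^{-4}L^{5/2}.
\]
Summing over the powers of two $L<N$ completes the proof.
\end{proof}

\subsection{Finite Horizon: Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:nonlinear}}

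\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $m(0)=0$, the bias is $\int_0^1K_Ng$. In the Frobenius inner product,
\begin{equation}\label{eq:factor}
g(s+s')=\big\langle e^{A^\top s}Qe^{As},\ e^{As'}e^{A^\top s'}\big\rangle .
\end{equation}
The two factors have norms at most $\kappa^2\|Q\|_F$ and $\kappa^2\sqrt n$. Lemma~\ref{lem:hilbert} gives the first bias bound. The other two follow from \eqref{eq:easy}, because $|g|\le\kappa^2$ and $|g'|\le2\kappa^2\|A\|$.

The state $X(t)$ is a centred Gaussian with covariance $\Sigma(t)\preceq\kappa^2tI$. Therefore
\begin{equation}\label{eq:var}
\Var\big(X(t)^\top QX(t)\big)=2\|\Sigma(t)^{1/2}Q\Sigma(t)^{1/2}\|_F^2\le2\kappa^4t^2\|Q\|_F^2 .
\end{equation}
The weights are nonnegative with sum at most one, so the triangle inequality in $L^2$ gives the variance bound. Finally, $\|Q\|_F\le\tr Q\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonlinear}]
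The semigroup $\mathcal P_t$ consists of contractions of $L^2(\pi)$. The mean cost $m(t)=\langle p_0,\mathcal P_tr\rangle$ is $C^1$, and
\[
m'(s+s')=\langle\mathcal P_s^*p_0,\mathcal P_{s'}\mathcal Lr\rangle .
\]
Lemma~\ref{lem:hilbert} bounds the bias. Each trajectory contributes a number in $[-1,1]$, so the variance is at most $1/M$.
\end{proof}

\subsection{Infinite Horizon: Proof of Theorem~\ref{thm:infinite}}\label{app:infinite}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, choose $N$ as in Corollary~\ref{cor:main}, and put
\[
\beta=\log(1/\gamma),\qquad T=1+\lceil2\beta^{-1}\log N\rceil,\qquad N_j=\lceil N\gamma^{j/2}\rceil .
\]
For $0\le j<T$, integrate $f(t)=\gamma^tm(t)$ over $[j,j+1]$ by the trapezoidal rule at the times $j+k^2/N_j^2$, $0\le k\le N_j$. This uses $N'=\sum_jN_j\lesssim N$ positive times. Since $N\le B^{1/3}$, we have $N'\le B$ except for bounded $B$, where the zero estimator suffices. Take $M=\lfloor B/N'\rfloor$.

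The error on the $j$th interval is $\int_0^1K_{N_j}(t)f'(j+t)\dd t$, where
\[
f'(j+t)=\gamma^j\cdot\gamma^tg(j+t)-\beta f(j+t).
\]
The function $\gamma^tg(j+t)$ has the form \eqref{eq:mg} for the drift $A-\frac\beta2I$ and the cost matrix $e^{A^\top j}Qe^{Aj}$, whose trace is at most $\kappa^2$. By Theorem~\ref{thm:upper}, the first term contributes $\lesssim\gamma^jb_n(N_j)$. By \eqref{eq:easy}, the second contributes $\lesssim(1+j)\gamma^jN_j^{-2}$. Now
\[
N_j^{-2}\le b_n(N_j)\le\gamma^{-3j/4}b_n(N),
\]
so these errors sum to $\lesssim b_n(N)$. The omitted tail is
\[
\int_T^\infty f\lesssim T\gamma^T\lesssim(1+\log N)N^{-2}\lesssim b_n(N).
\]
By \eqref{eq:var}, the standard deviation of $\hat V$ is $\lesssim M^{-1/2}\sum_j(1+j)\gamma^j$. Hence $\MSE\lesssim b_n(N)^2+N/B$.
\end{proof}

\section{Lower Bounds for Monte-Carlo Designs}\label{app:lower}

We first realize quadratic forms in undamped oscillators as differences of admissible systems. We then write a function that the clock cannot see as an average of such forms. Grothendieck's theorem controls the size of the forms in this average.

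\subsection{Coupled Oscillators}

Put $\delta=(\kappa^2-1)/(\kappa^2+1)\in(0,1)$.

\begin{lemma}\label{lem:realize}
Let $J,S\in\R^{n\times n}$, with $J$ skew-symmetric, $S$ symmetric and $\|S\|\le1$. Let $v(t)=e^{Jt}v(0)$ with $|v(0)|=1$. Define
\[
G_\pm=I\pm\delta S,\qquad A_\pm=G_\pm^{-1/2}J^\top G_\pm^{1/2},\qquad
c_\pm=G_\pm^{1/2}v(0)/\sqrt2,\qquad Q_\pm=c_\pm c_\pm^\top .
\]
Then $(A_\pm,Q_\pm)\in\cS_n$, and
\[
e^{A_\pm^\top t}c_\pm=G_\pm^{1/2}v(t)/\sqrt2,\qquad g_+(t)-g_-(t)=\delta\,v(t)^\top Sv(t).
\]
\end{lemma}

\begin{proof}
We have $e^{A_\pm^\top t}=G_\pm^{1/2}e^{Jt}G_\pm^{-1/2}$, whose squared norm is at most $(1+\delta)/(1-\delta)=\kappa^2$. Also $\tr Q_\pm\le(1+\delta)/2\le1$. Finally,
\[
g_\pm(t)=|e^{A_\pm^\top t}c_\pm|^2=\tfrac12\big(1\pm\delta\,v(t)^\top Sv(t)\big).\qedhere
\]
\end{proof}

For $\theta=(\lambda,\phi)$, write $u_\theta(t)=\cos(\lambda t+\phi)$. For $\mathbf H\in\R^{d\times d}$, write
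\[
\|\mathbf H\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^d}x^\top\mathbf Hy .
\]
We use the factorization form of Grothendieck's theorem \citep[Section~2]{pisier12}. It provides unit vectors $a,a'\in\R^d$ and a real matrix $Z$ such that
\begin{equation}\label{eq:groth}
\mathbf H_{jl}=a_jZ_{jl}a'_l,\qquad \|Z\|\le2\|\mathbf H\|_{\infty\to1}.
\end{equation}

\begin{lemma}\label{lem:groth}
Let $n\ge2$ and $d=\max\{1,\lfloor n/4\rfloor\}$. Fix a design and put $\bar b=\sup_{\cS_n}|\cE(g)|$. For all $\theta_j,\theta'_l$ and all $\mathbf H\in\R^{d\times d}$,
\[
\Big|\cE\Big(\sum_{j,l=1}^d\mathbf H_{jl}\,u_{\theta_j}u_{\theta'_l}\Big)\Big|\le\frac{4\bar b}{\delta}\,\|\mathbf H\|_{\infty\to1}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:realize} and homogeneity, $|\cE(v^\top Sv)|\le2\bar b\|S\|/\delta$ for every symmetric $S$ of dimension at most $n$.

Suppose $n\ge4$ and apply \eqref{eq:groth}. Let $v(t)\in\R^{4d}$ consist of the planar blocks
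\[
\frac{a_j}{\sqrt2}\big(\cos(\lambda_jt+\phi_j),\,\sin(\lambda_jt+\phi_j)\big),\qquad
\frac{a'_l}{\sqrt2}\big(\cos(\lambda'_lt+\phi'_l),\,\sin(\lambda'_lt+\phi'_l)\big).
\]
This is a unit vector moving under a block-diagonal rotation. Let $S$ act as $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$ on the cosine coordinates and as zero on the others. Then $\|S\|=\|Z\|$ and $v^\top Sv=\sum_{j,l}\mathbf H_{jl}u_{\theta_j}u_{\theta'_l}$, which gives the claim.

If $n\in\{2,3\}$, then $d=1$. Every $u_\theta$ equals $v^\top\mathrm{diag}(1,-1)v$ for the planar unit vector $v(t)$ with angle $(\lambda t+\phi)/2$. A product $u_\theta u_{\theta'}$ is the average of two such cosines, so $|\cE(u_\theta u_{\theta'})|\le2\bar b/\delta$.
\end{proof}

\subsection{A Function Hidden from the Clock}

Fix a smooth $\zeta\ge0$ supported in $(0,1)$ with $\int\zeta=1$. Divide $[0,1]$ into $2N$ equal cells. At least $N$ of them have no recording time in their interior. Let $I\subseteq\{0,\dots,2N-1\}$ index exactly $N$ such cells, and set
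\[
F(t)=\frac1{2N}\sum_{i\in I}\zeta(2Nt-i),\qquad \psi=F',\qquad \chi=4N\psi-\psi''/N .
\]
These functions are supported in $[0,1]$, with $\|\psi\|_\infty\lesssim1$ and $\|\chi\|_\infty\lesssim N$. Since $F$ vanishes at $0$ and at every $t_k$, we have, whatever the weights,
\begin{equation}\label{eq:fool}
|\cE(\psi)|=\int_0^1\gamma^tF(t)\dd t\ge\frac{\gamma}{4N}.
\end{equation}

Now draw $\theta=(\lambda,\phi)$ at random. The frequency $\lambda$ is Cauchy with scale $N$, and the phase $\phi$ is independent and uniform on $[0,2\pi]$. Let $\theta'$ be an independent copy, and define
\[
H(\theta,\theta')=\int_0^1\chi(s)u_\theta(s)u_{\theta'}(s)\dd s,\qquad
\|H\|_\square=\sup_{|x|,|y|\le1}\E\big[H(\theta,\theta')x(\theta)y(\theta')\big].
\]
The supremum is over measurable functions $x$ and $y$.

\begin{lemma}\label{lem:kernel}
The kernel $H$ satisfies
\[
\E\big[H(\theta,\theta')u_\theta(t)u_{\theta'}(t)\big]=\psi(t)\ \text{ for all }t,\qquad
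\E H^2\lesssim N,\qquad \|H\|_\square\lesssim1 .
\]
\end{lemma}

\begin{proof}
We have $\E[u_\theta(s)u_\theta(t)]=\rho(t-s)$, where $\rho(t)=\frac12e^{-N|t|}$. In the sense of distributions, $(4N^2-\partial_t^2)\rho^2$ is $N$ times the unit mass at zero. Hence $\chi*\rho^2=\psi$, which is the first claim. It also gives
\[
\E H^2=\iint\chi(s)\chi(t)\rho(t-s)^2\dd s\dd t=\int\chi\psi\lesssim N .
\]
For $|x|\le1$, put $\tilde x(s)=\E[x(\theta)u_\theta(s)]$. For each $f\in L^2[0,1]$, the Cauchy--Schwarz and Young inequalities give
\[
\Big(\int\tilde xf\Big)^2\le\E\Big(\int u_\theta f\Big)^2=\iint\rho(t-s)f(s)f(t)\dd s\dd t\le\|\rho\|_1\|f\|_2^2=\frac{\|f\|_2^2}{N}.
\]
Thus $\|\tilde x\|_{L^2[0,1]}\le N^{-1/2}$, and likewise for $\tilde y$. Therefore
\[
\E[H(\theta,\theta')x(\theta)y(\theta')]=\int\chi\tilde x\tilde y\le\|\chi\|_\infty/N\lesssim1 .\qedhere
\]
\end{proof}

The following estimate is a kernel version of one in \citet{rudelson07}. We include its proof.

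\begin{lemma}\label{lem:sample}
Let $\theta_1,\dots,\theta_d,\theta'_1,\dots,\theta'_d$ be independent copies of $\theta$, and put $\mathbf H_{jl}=H(\theta_j,\theta'_l)$. Then
\[
\E\|\mathbf H\|_{\infty\to1}\le d^2\|H\|_\square+4d^{3/2}(\E H^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\epsilon_j$ be independent random signs. For a countable, uniformly bounded class of functions $f$, symmetrization and the contraction principle \citep[Chapters~4 and~6]{ledoux91} give
\begin{equation}\label{eq:sym}
\E\sup_f\sum_{j=1}^d|f(\theta_j)|\le d\,\sup_f\E|f(\theta)|+2\,\E\sup_f\sum_{j=1}^d\epsilon_jf(\theta_j).
\end{equation}
Condition on the $\theta'_l$ and apply \eqref{eq:sym} to $f_y=\sum_ly_lH(\cdot,\theta'_l)$, for $y\in\{\pm1\}^d$. The supremum on the left is $\|\mathbf H\|_{\infty\to1}$. The last supremum is $\sum_l|\sum_j\epsilon_j\mathbf H_{jl}|$, whose expectation is at most $d^{3/2}(\E H^2)^{1/2}$. Hence
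\[
\E\|\mathbf H\|_{\infty\to1}\le d\,\E\sup_y\E_\theta|f_y(\theta)|+2d^{3/2}(\E H^2)^{1/2}.
\]
Put $h_x=\E_\theta[x(\theta)H(\theta,\cdot)]$. By duality,
\[
\sup_y\E_\theta|f_y(\theta)|=\sup_{|x|\le1}\sum_l|h_x(\theta'_l)| ,
\]
and $x$ may be restricted to a countable $L^1$-dense set. A second application of \eqref{eq:sym} bounds the expectation of this quantity by
\[
d\|H\|_\square+2\,\E\Big|\sum_l\epsilon_lH(\theta,\theta'_l)\Big|\le d\|H\|_\square+2(d\,\E H^2)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Bias.} Apply Lemma~\ref{lem:groth} to the random matrix of Lemma~\ref{lem:sample} and take expectations. The kernel $K$ in \eqref{eq:bias} is integrable and $H$ is bounded, so $\cE$ commutes with the expectation. By \eqref{eq:fool} and Lemma~\ref{lem:kernel},
\[
\frac{\gamma d^2}{4N}\le d^2|\cE(\psi)|\le\frac{4\bar b}{\delta}\,\E\|\mathbf H\|_{\infty\to1}\lesssim\bar b\,\big(d^2+d^{3/2}\sqrt N\big).
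\]
Since $d\ge n/8$, this gives $\bar b\gtrsim b_n(N)$.

\emph{Uniform clock.} The function $(1-\cos2\pi Nt)/(2\pi N)$ vanishes at every $k/N$. Its derivative $f(t)=\sin2\pi Nt$ therefore has $|\cE(f)|=1/(2\pi N)$. The planar construction in the proof of Lemma~\ref{lem:groth} gives $|\cE(f)|\le2\bar b/\delta$. Hence $\bar b\gtrsim1/N$.

\emph{Variance.} Let $\MSE_a$ be the error on the system $A=-aI$, $Q=e_1e_1^\top$, for which $g(t)=e^{-2at}$. Put $U(t)=\sum_{k:\,t_k>t}w_k$. For $a=0$, the costs at times $s$ and $t$ have covariance $2\min\{s,t\}^2$. Thus
\[
M\cdot\MSE_0\ge4\int_0^\tau t\,U(t)^2\dd t .
\]
Take $f(t)=e^{-2t}-e^{-4t}$. By \eqref{eq:bias},
\[
\int_0^\tau Uf-\cE(f)=\int_0^\tau f(t)\int_t^\tau\gamma^s\dd s\dd t ,
\]
and the right side is a positive constant. Since $\int_0^\infty t^{-1}f(t)^2\dd t<\infty$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:varlower}
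1\lesssim M\cdot\MSE_0+\MSE_1+\MSE_2 .
\end{equation}
So the worst-case MSE is $\gtrsim1/M$. It is also at least $\bar b^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

\begin{proof}
For the upper bound, draw the $t_k$ independently and uniformly from $((k-1)/N,k/N)$, and take $w_k=1/N$. The estimator is unbiased. Its conditional mean given the clock has variance at most $\kappa^4N^{-3}$, since $m$ is $\kappa^2$-Lipschitz. Its conditional variance is at most $2\kappa^4/M$, by \eqref{eq:var}. Take $N=\lfloor B^{1/4}\rfloor$ and $M=\lfloor B/N\rfloor$.

For the lower bound, let $R$ be the worst-case MSE of a random design. For each realization of the design, \eqref{eq:fool} and Lemma~\ref{lem:kernel} give
\[
N^{-2}\lesssim\cE(\psi)^2=\big(\E_{\theta,\theta'}[H(\theta,\theta')\,\cE(u_\theta u_{\theta'})]\big)^2\lesssim N\,\E_{\theta,\theta'}\big[\cE(u_\theta u_{\theta'})^2\big].
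\]
The law of $(\theta,\theta')$ depends only on $N$. For fixed $(\theta,\theta')$, the planar construction writes $\cE(u_\theta u_{\theta'})$ as a combination of the biases of four fixed systems, with coefficients $\pm1/(2\delta)$. Averaging over the design therefore gives $R\gtrsim N^{-3}$. Averaging \eqref{eq:varlower} gives $R\gtrsim1/M\ge N/B$. Together these imply $R\gtrsim B^{-3/4}$.
\end{proof}

\section{Arbitrary Estimators: Proof of Theorem~\ref{thm:general}}\label{app:general}

\subsection{Lower Bounds}

We use Le Cam's two-point bound. If two systems have values that differ by $\Delta$, and data laws within total variation distance $1/2$, then every estimator has MSE at least $\Delta^2/8$ on one of them. The same holds for two mixtures of systems when the value is constant within each mixture.

\paragraph{The term $1/M$.}
Take $Q=e_1e_1^\top$ and $A=-ae_1e_1^\top$, with $a=0$ or $a=M^{-1/2}$. By Girsanov's theorem, the Kullback--Leibler divergence between the laws of $M$ complete trajectories is $1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. The values $\int_0^1(1-t)e^{-2at}\dd t$ differ by $\gtrsim M^{-1/2}$. So the worst-case MSE is $\gtrsim1/M\ge N/B$, even when full states are observed.

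\paragraph{Exact aliasing on an arbitrary clock.}
Suppose $n\ge n_0:=2N+2$. Let
\[
v(t)=(N+1)^{-1/2}\big(\cos2\pi jt,\ \sin2\pi jt\big)_{j=1}^{N+1}=e^{Jt}v(0)\in\R^{n_0},
\]
where $J$ is block-diagonal and skew-symmetric. Then $\|J\|=2\pi(N+1)$ and $\int_0^1vv^\top=I/n_0$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $v(0),v(t_1),\dots,v(t_N)$. Its rank is at least $n_0/2$. Put
\[
P=\frac{\Pi}{2\|J\|},\qquad S=J^\top P+PJ .
\]
Then $S$ is symmetric with $\|S\|\le1$, so Lemma~\ref{lem:realize} applies.

The costs of the two resulting systems are the squares of the centred Gaussian processes $y_\pm=c_\pm^\top X$. For $t\le t'$,
\[
\E[y_\pm(t)y_\pm(t')]=\frac12\int_0^tv(s)^\top G_\pm\,v(s+t'-t)\dd s .
\]
The function $v(s)^\top Sv(s+t'-t)$ is the derivative in $s$ of $v(s)^\top Pv(s+t'-t)$. Since $Pv(0)=0$, it follows that
\[
\E[y_+(t)y_+(t')]-\E[y_-(t)y_-(t')]=\delta\,v(t)^\top Pv(t').
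\]
This vanishes at the recording times. Hence $(y_+(t_k))_k$ and $(y_-(t_k))_k$ have the same law. On the other hand,
\[
V_+-V_-=\delta\int_0^1v^\top Pv=\frac{\delta\tr P}{n_0}\ge\frac{\delta}{8\pi(N+1)} .
\]
Also $v(0)^\top Sv(0)=0$, so $|c_\pm|^2=1/2$. After orthogonal changes of coordinates, both systems therefore have $c_\pm=e_1/\sqrt2$ and the same $Q$.

Thus, if $n\ge2N+2$, every cost-based estimator has worst-case MSE $\gtrsim N^{-2}+N/B\gtrsim B^{-2/3}$. If $n<2N+2$, then $N\ge n/4$, and the term $N/B$ is $\gtrsim n/B$. This proves the lower bound on $R_n^*(B)$.

\paragraph{Full states.}
Append $d$ coordinates with zero drift and zero cost to the two aliased systems. Then conjugate each by a Haar-distributed orthogonal matrix that fixes $e_1$. This preserves $Q$, the value, and membership in $\cS_{n_0+d}$.

The data now consist of the first coordinates $y$ and of $MN$ vectors in $e_1^\perp$. Given $y$ and the Gram matrix of these vectors, the law of the data is the same under both mixtures. The Gram matrix equals $\Gamma_\pm+\mathcal W_d$. Here $\Gamma_\pm$ comes from the original coordinates. The matrix $\mathcal W_d$ is Wishart with $d$ degrees of freedom and is independent of $(y,\Gamma_\pm)$. Its scale matrix is nonsingular, because the $t_k$ are distinct and positive.

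The matrix $\mathcal W_d$ is a sum of $d$ independent, identically distributed terms with finite variance, and it has a density once $d\ge MN$. The central limit theorem for such sums holds in total variation \citep{prokhorov52}. So $(\mathcal W_d-\E\mathcal W_d)/\sqrt d$ converges in total variation to a nondegenerate Gaussian on the symmetric matrices. For each fixed $\Gamma$, the distance between the laws of $\Gamma+\mathcal W_d$ and $\mathcal W_d$ therefore tends to zero.

By dominated convergence, the distance between the laws of $(y,\Gamma_\pm+\mathcal W_d)$ and $(y,\mathcal W_d)$ tends to zero as well. The latter law is the same for both signs. For large $d$, Le Cam's bound gives a worst-case MSE $\gtrsim N^{-2}$. Combined with the term $N/B$, this is $\gtrsim B^{-2/3}$.

\subsection{Upper Bound}

Clearly $R_n^*(B)\le R_n(B)$. For the other bound we choose a clock inside the grid $\{j/B:1\le j\le B\}$. Let $f$ be the difference of the mean costs of two systems in $\cS_n$. Write $f_j=f(j/B)$ and $|f|^2=\sum_{j=1}^Bf_j^2$.

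\paragraph{A pointwise bound.}
We use a discrete form of an argument of \citet{borwein00}. By \eqref{eq:mg} and \eqref{eq:factor}, which extend to all real times, the sequence $(f_j)_{j\in\mathbb Z}$ lies in a shift-invariant space of dimension at most $D=2n^2+1$. Restrict this space to $\ell$ consecutive integers. The orthogonal projection of $\R^\ell$ onto the restricted space has trace at most $D$, so one of its diagonal entries is at most $D/\ell$. At that position, the square of every sequence in the space is at most $D/\ell$ times its sum of squares over the window.

Take $\ell=\min\{j,B+1-j\}$ and shift that position to $j$. The window then lies in $\{1,\dots,B\}$, so
\begin{equation}\label{eq:lev}
f_j^2\le s_j|f|^2,\qquad s_j:=\frac{D}{\min\{j,B+1-j\}},\qquad \bar s:=\sum_{j=1}^Bs_j\lesssim n^2\log B .
\end{equation}

\paragraph{The clock.}
For $|f|>0$, let $I_f=\{j\le B:f_j^2\ge|f|^2/(2B)\}$. This set carries at least half of $|f|^2$. By \eqref{eq:lev}, it has mass at least $1/(2\bar s)$ under the probability weights $s_j/\bar s$.

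Next we count the possible sets $I_f$. With $\Phi=e^{A/B}$,
\[
m(j/B)=\sum_{i=0}^{j-1}\tr\big(Q\,\Phi^i\,\Sigma(1/B)\,(\Phi^\top)^i\big).
\]
Regard the entries of $Q$, $\Phi$ and $\Sigma(1/B)$ for both systems as variables. Then $I_f$ is determined by the signs of $B$ polynomials of degree at most $4B$ in $6n^2$ variables. A family of $q$ polynomials of degree at most $p$ in $\nu$ variables has at most $(Cpq)^\nu$ sign patterns, for an absolute constant $C$ \citep{pollack93}. So there are at most $\exp(O(n^2\log B))$ sets $I_f$.

By a union bound, $O(\bar s\,n^2\log B)$ independent draws from the weights $s_j/\bar s$ meet all these sets with positive probability. Fix such an outcome and remove repetitions. This gives a clock with $N\le B$ and $N\lesssim n^4\log^2B$ on which $\max_k|f(t_k)|\ge|f|/\sqrt{2B}$ for every $f$. Since $f$ is $\kappa^2$-Lipschitz,
\begin{equation}\label{eq:modulus}
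\Big|\int_0^1f\Big|\le\frac{|f|}{\sqrt B}+\frac{\kappa^2}{B}\le\sqrt2\,\max_k|f(t_k)|+\frac{\kappa^2}B .
\end{equation}

\paragraph{The estimator.}
Take $M=\lfloor B/N\rfloor$. Let $\bar m_k$ be the average cost at time $t_k$, and put $\xi_k=\bar m_k-m(t_k)$. Fix a countable, uniformly dense set of mean-cost curves of systems in $\cS_n$. Let $\hat m$ be the first curve in this set for which $\max_k|\hat m(t_k)-\bar m_k|$ is within $1/B$ of the infimum. Output $\hat V=\int_0^1\hat m$. Applying \eqref{eq:modulus} to $\hat m-m$ gives
\[
|\hat V-V|\lesssim\max_k|\xi_k|+1/B .
\]
Each $\xi_k$ is a quadratic polynomial in Gaussian variables. Hypercontractivity \citep[Chapter~5]{janson97} and \eqref{eq:var} give $\|\xi_k\|_p\le(p-1)\|\xi_k\|_2\lesssim pM^{-1/2}$ for $p\ge2$. With $p=2+\log N$,
\[
\E\max_k\xi_k^2\le N^{2/p}\max_k\|\xi_k\|_p^2\lesssim\frac{\log^2B}{M}\lesssim\frac{n^4\log^4B}{B}.
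\]
This proves the upper bound. The characterization of the critical dimension follows from the lower bound and Corollary~\ref{cor:main}. \qed

\end{document}
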